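# MCMC Methods for Functions of Random Dimension: Why Local Moves Cannot Be Made Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian series prior can adapt to the smoothness of an unknown function if it is truncated after a random number $d$ of terms. The posterior is then usually explored by MCMC methods which add or delete a few terms at a time. We show that such methods cannot mix in time polynomial in the sample size $n$. This holds in density estimation and in a class of linear and nonlinear inverse problems, for all the usual priors on $d$, and for *every* truth that is sufficiently but not infinitely smooth. Along a sequence of sample sizes at which the data resolve $J$ coefficients, with probability close to one, every method which changes $d$ by at most $J^{1/3}/\log n$ per step needs $\exp\{c(J\log n)^{1/3}\}$ steps. Perfect within-model updates, informed proposals and nonreversibility do not help.

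For power-law truths in the Gaussian sequence model the bound holds at every large $n$ and is sharp. We find the limit law of the logarithm of the mixing time, and show that polynomial mixing returns once jumps in $d$ exceed the scale $J^{2/3}(\log n)^{-1/3}$. Parallel tempering does not remove the obstruction, nor does any choice of stencil in the pCN-within-Gibbs algorithm. For random truths, the nearest-neighbour sampler, started from the smallest model and run for any polynomial time, estimates the function at a polynomially worse rate than the posterior.

The mechanism is that observational noise turns the log posterior probability of $d$ into a random walk, which is rough exactly where the posterior is concentrated.

**Key words and phrases:** MCMC, Bayesian nonparametrics, random truncation, reversible jump, mixing time, Bayesian inverse problems.

## 1. Introduction

Random series priors are among the most widely used models for an unknown function. One expands the function in a basis, gives the coefficients Gaussian priors, and lets the data choose the number $d$ of active terms. In many problems the posterior then contracts at the best possible rate, up to logarithms, without knowledge of the smoothness of the truth [17, 19, 23]. The price is a posterior on a union of spaces of different dimensions, for which the standard tool is reversible jump MCMC [8].

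Cotter, Roberts, Stuart and White [4] brought these *random truncation priors* into their framework of MCMC on function space. They alternate a preconditioned Crank–Nicolson (pCN) update of the coefficients with a move $d\to d\pm1$, and remark that other stencils for $d$ may mix better. For Gaussian priors, the robustness of pCN under mesh refinement is now a theorem [9]. Under random truncation, however, the data determine the resolution, and it grows with the amount of data. The natural form of the robustness question is then how the number of steps grows with $n$.

We show that it grows faster than any polynomial, and that the fault lies neither with pCN nor with an unlucky truth. If the truth has regularity $b$ and $\gamma<1/(6b+3)$, then along a sequence of sample sizes every sampler with jumps of size at most $n^\gamma$ needs $\exp(n^\gamma)$ steps. The exponent $1/(6b+3)$ cannot be improved.

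Earlier theory for trans-dimensional samplers gives geometric ergodicity for fixed data [16], and polynomial mixing under signal-strength conditions which make the posterior select a true model [12, 22]. Nonreversible moves for nested models are developed in [6]. The lower bounds known to us rest on a particular structure: a saturated model [22], an isolated deep signal [12], competing first splits of a tree [18], or a specially constructed likelihood [1]. Our bound needs no such structure, and applies even when the true coefficients decrease monotonically.

### 1.1 Illustration of the Key Idea

Suppose that we observe $y_i=u^\dagger_i+n^{-1/2}\varepsilon_i$, with $\varepsilon_i$ independent standard Gaussians and $u_i^\dagger=i^{-q}$. The algorithm of [4, Section 4.7] repeats two steps:

- update the coefficients $\xi$ by pCN, with $d$ fixed;
- propose $d\pm1$, with $\xi$ fixed, and accept or reject.

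Let $F(j)$ be the log posterior probability that $d=j$. Roughly,
$$F(j)-F(j-1)\approx\tfrac12\big(\sqrt n\,u_j^\dagger+\varepsilon_j\big)^2-\tfrac12L,\qquad L\asymp\log n,$$
where $L/2$ is the cost of an extra parameter. The mean increment changes sign at an index $J$, so the mean of $F$ has a single maximum and the problem looks easy.

However, over $w$ indices near $J$ the mean varies by about $Lw^2/J$, whilst the noise varies by about $\sqrt{Lw}$. The noise dominates until $w\approx J^{2/3}L^{-1/3}$. Within that window $F$ has valleys of depth $(JL)^{1/3}$, and the chain must cross them.

This balance is the familiar one of cube-root asymptotics [3, 11]. Maillard [14] showed that a cross-validation criterion for series estimators is locally a convex function plus a Brownian motion. Trapping in a random-walk potential goes back to Sinai [20].

Our extension to an arbitrary truth uses a further idea. Each block of coefficients has a sample size at which it becomes worth including. There are so many blocks that some of these sample sizes must nearly coincide, and at such a sample size the noise alone decides which of those blocks lead uphill.

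### 1.2 Overview of the Paper

We have three aims:

- to prove the lower bound for every truth of finite, sufficiently high regularity, in nonlinear as well as linear models (Theorem 5.1);
- to find the exact rate in the sequence model, and decide which modifications of the algorithm help (Theorems 6.1 and 6.3);
- to show that slow mixing damages estimation as well as sampling (Theorem 6.4).

Sections 2–4 describe the models, the prior and the algorithms. Sections 5 and 6 contain the analysis, and Section 7 concludes.

Constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one under the true law of the data. For an interval $U$ of integers, $i<U$ means $i<\min U$.

## 2. Common Structure

Let $X$ be a Hilbert space with norm $\|\cdot\|$ and orthonormal basis $\{\phi_i\}$, and put $V_j=\operatorname{span}\{\phi_1,\dots,\phi_j\}$. Fix $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1/2$. Let $H$ be the Cameron–Martin space, with norm $\|h\|_H^2=\sum h_i^2/\lambda_i^2$. Until Section 6 the truth $u^\dagger$ belongs to $H$.

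Each example has a negative log likelihood $\Phi_n$, and we write $\Lambda_n(u)=\Phi_n(u^\dagger)-\Phi_n(u)$. Each also has a Fisher information norm $\|\cdot\|_\dagger$ and a score process $W_n(h)$, linear in $h$, with mean zero and variance $\|h\|_\dagger^2$. In both examples $\|\cdot\|_\dagger$ is a norm on $H$, and for some $\nu$
$$\|h\|_\dagger\le C\|h\|_H\quad(h\in H),\qquad \|h\|_H\le Cj^{\nu}\|h\|_\dagger\quad(h\in V_j).\tag{2.1}$$

### 2.1 Density Estimation

This is the problem to which random truncation is applied in [4]. Let $X$ be the mean-zero functions in $L^2[-1,1]$, and let $\phi_i$ be the nonconstant trigonometric functions ordered by frequency. The data $y_1,\dots,y_n$ are i.i.d. with density proportional to $e^{u^\dagger}$, and
$$\Phi_n(u)=-\sum_{k=1}^n u(y_k)+n\log\int_{-1}^1 e^{u}.$$
Here $\|h\|_\dagger^2=\operatorname{Var}h(y_1)$ and $W_n(h)=n^{-1/2}\sum_k(h(y_k)-\mathbb Eh(y_1))$.

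The true density is bounded above and below, so $\|\cdot\|_\dagger$ is equivalent to $\|\cdot\|$. Hence (2.1) holds with $\nu=\alpha$, and
$$\|h\|_\infty\le Cj^{1/2}\|h\|_\dagger\quad(h\in V_j).\tag{2.2}$$
For this example set $b_0=\max\{\alpha,3/2\}$.

### 2.2 Inverse Problems

We observe $y=\mathcal G(u^\dagger)+n^{-1/2}\eta$, where $\mathcal G$ maps $H$ into a Hilbert space $Y$ and $\eta$ is white noise on $Y$. Thus
$$\Lambda_n(u)=\sqrt n\,\langle\eta,\mathcal G(u)-\mathcal G(u^\dagger)\rangle-\tfrac n2\|\mathcal G(u)-\mathcal G(u^\dagger)\|_Y^2 .$$

**Assumptions 2.1.** There are a bounded linear map $\mathcal A:H\to Y$, $\kappa\ge0$ and $\theta\in(0,1]$ such that, for all $M\ge1$ and $u,v,h\in H$ with $\|u\|_H,\|v\|_H\le M$:

1. $\|\mathcal G(u)-\mathcal G(v)\|_Y\le CM^\kappa\|u-v\|_H$.
2. The remainder $\mathcal R(u)=\mathcal G(u)-\mathcal G(u^\dagger)-\mathcal A(u-u^\dagger)$ satisfies $\|\mathcal R(u)\|_Y\le C\|u-u^\dagger\|_H^2$ when $\|u-u^\dagger\|_H\le1$.
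3. $\|u-u^\dagger\|\le CM^\kappa\|\mathcal G(u)-\mathcal G(u^\dagger)\|_Y^\theta$ and $\|h\|\le C\|\mathcal Ah\|_Y^\theta\|h\|_H^{1-\theta}$.

Here $\|h\|_\dagger=\|\mathcal Ah\|_Y$ and $W_n(h)=\langle\eta,\mathcal Ah\rangle$. Since $\|h\|_H\le Cj^\alpha\|h\|$ on $V_j$, item 3 gives (2.1) with $\nu=\alpha/\theta$. For this example set $b_0=(\alpha+\kappa+2\nu+1)/\theta$.

By interpolation, the assumptions hold for every bounded linear $\mathcal G:H\to Y$ with $\|\mathcal Gh\|_Y^2\ge c\sum i^{-k}h_i^2$ for some $k\geq 0$. Such an operator need not be diagonal in the basis $\{\phi_i\}$. Conditions of the same type are standard in the theory of nonlinear elliptic inverse problems [7, 15]. The polynomial dependence on $M$ is used in the proof, and we make no claim for the exponential parameterization of permeability in [4].

## 3. Specification of the Prior

The state is a pair $(\xi,d)$, representing $u=\sum_{i\le d}\xi_i\phi_i$. Under the prior $\mu_0$, the variables $\xi_i\sim\mathcal N(0,\lambda_i^2)$ and $d\sim p$ are independent. We assume that
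$$c\,j^{-C}\le p(j+1)/p(j)\le C.\tag{3.1}$$
This includes geometric, Poisson and power-law priors. The prior may also be cut off at $d\le n$, which affects none of the arguments in Section 5.

Let $\mu$ be the posterior, $\pi$ its marginal on $d$, and $\mu_{0,j}$ the prior law of $u$ given $d=j$. Then
$$\pi(j)\propto e^{F(j)},\qquad F(j)=\log p(j)+\log Z_n(j),\qquad Z_n(j)=\int e^{\Lambda_n}\,d\mu_{0,j}.$$

Let $\psi_1,\psi_2,\dots$ be the Gram–Schmidt orthonormalization of $\phi_1,\phi_2,\dots$ in the Fisher inner product, and let $\Pi_j$ be the corresponding projection onto $V_j$. Put
$$a_i=\langle u^\dagger,\psi_i\rangle_\dagger,\qquad D(j)=\|u^\dagger-\Pi_ju^\dagger\|_\dagger^2=\sum_{i>j}a_i^2,\qquad s_i=\lambda_i\|\phi_i-\Pi_{i-1}\phi_i\|_\dagger .$$
Since $\|\lambda_i\phi_i\|_H=1\le\|\lambda_i\phi_i-v\|_H$ for $v\in V_{i-1}$, (2.1) gives
$$c\,i^{-\nu}\le s_i\le C.\tag{3.2}$$

The *regularity* of the truth is
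$$b=\liminf_{j\to\infty}\frac{\log(1/D(j))}{2\log j}.$$
In density estimation, $b$ is the supremum of the periodic Sobolev indices of $u^\dagger$. In general, $\sum i^{2\beta}(u_i^\dagger)^2<\infty$ implies $b\ge\beta-\alpha$. Conversely, $b=\infty$ forces this sum to be finite for all $\beta$, by (2.1) and summation over dyadic blocks.

Thus the condition $b_0<b<\infty$ holds whenever the truth is sufficiently but not infinitely smooth. For the density estimation prior of [4], where $\alpha=2$, it reads $2<b<\infty$.

## 4. MCMC Methods for Random Truncation

### 4.1 Set-Up

By a *sampler* we mean a Markov chain whose state includes $d$, together with an invariant law whose $d$-marginal is $\pi$. The kernel may be nonreversible, may involve auxiliary variables, and may depend on the data in any way. Its *range* is at most $R$ if $d$ changes by at most $R$ in each step. The algorithm of Section 1.1 has range one.

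We use an undemanding notion of mixing, which involves only $d$ and starts the other variables in equilibrium. Let $T_{\rm mix}$ be the least $T\ge1$ with the following property: for every interval $I$, the chain started from its invariant law conditioned on $d\in I$ has the law of $d_T$ within $1/4$ of $\pi$ in total variation.

The *collapsed sampler* of range $R$ is an idealization in which the coefficients are integrated out. With probability $1/2$ it does nothing. Otherwise it proposes uniformly from $d\pm1,\dots,d\pm R$ and applies the Metropolis rule for $\pi$.

### 4.2 Barriers

Define the *barrier*
$$B_R=\sup\Big(\min\{F(i),F(k)\}-\max_{l\in U}F(l)\Big)^+,$$
where the supremum is over intervals $U$ of $R$ integers and over $i<U<k$. The next lemma combines the standard conductance and path arguments; see [10, 13].

**Lemma 4.1.** *If $B_R>0$, every sampler of range at most $R$ has $T_{\rm mix}\ge e^{B_R}/(4R)$. If it is reversible, its spectral gap is at most $2Re^{-B_R}$. When $\pi$ is supported on $\{1,\dots,n\}$, the collapsed sampler satisfies*
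$$T_{\rm mix}\le 1+2Rn^3e^{B_R}\log(4/\min\pi).$$

*Proof.* Let $m$ be an invariant law. A chain started from $m(\cdot\mid E)$ has law at most $m/m(E)$ at all times. Therefore
$$\mathbb P(\text{exit from }E\text{ within }T\text{ steps})\le T\,\frac{\mathbb P_m(x_0\in E,\ x_1\notin E)}{m(E)}.\tag{4.1}$$

Take $i<U<k$ giving a value $B>0$ in the definition of $B_R$. Let $E$ be whichever of $\{d<U\}$ and $\{d>U\}$ has the smaller mass. Every exit from $E$ lands in $U$, and $\pi(U)\le Re^{-B}\pi(E)$. So the total variation distance at time $T$ is at least $\frac12-TRe^{-B}$. The gap bound follows by using the indicator of $E$ as a test function.

For the upper bound, fix $i<k$ and consider the points $l\in[i,k]$ with $F(l)\ge\min\{F(i),F(k)\}-B_R$. Consecutive such points are at most $R$ apart, so they form a path from $i$ to $k$ with at most $n$ edges. Each edge carries stationary flow at least $e^{-B_R}\pi(i)\pi(k)/(4R)$.

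Applying Cauchy–Schwarz along these paths in $\operatorname{Var}_\pi f=\sum_{i<k}\pi(i)\pi(k)(f(i)-f(k))^2$ bounds the relaxation time by $2Rn^3e^{B_R}$. For a lazy reversible chain, the mixing time is at most the relaxation time multiplied by $\log(4/\min\pi)$, rounded up [13, Chapter 12]. ∎

## 5. Theoretical Analysis: A Barrier for Every Truth

**Theorem 5.1.** *Consider either model of Section 2, with any prior satisfying (3.1) and any truth with $b_0<b<\infty$. Fix $b_2>b$ and $\zeta>0$. There are $c>0$ and deterministic sequences of integers $n,J\to\infty$, with*
$$D(J)\asymp\frac{J\log n}{n},\qquad J\ge c\,(n/\log n)^{1/(2b_2+1)},$$
*along which, with probability at least $1-\zeta$,*
$$B_R\ge c\,(J\log n)^{1/3}\quad\text{for all }R\le c\,J^{1/3}(\log n)^{-2/3}.$$
*Consequently, for every $0<\gamma<1/(6b+3)$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(\text{every sampler of range at most }n^\gamma\text{ has }T_{\rm mix}\ge e^{n^\gamma}\big)=1.$$

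The relation $D(J)\asymp J\log n/n$ balances the squared bias against the cost of $J$ parameters. In this sense $J$ is the number of coefficients resolved by the data.

### 5.1 Choice of Scales

Fix $b_1\in(b_0,b)$. The following is a version of the Pólya peak argument from function theory [5].

**Lemma 5.2.** *There are arbitrarily large powers of two $J$ such that*
$$D(J/2)\le4^{b_2}D(J),\qquad D(2^kJ)\le4^{-b_1k}D(J)\ \ (k\ge0),\qquad J^{-2b_2}\le D(J)\le J^{-2b_1}.$$

*Proof.* Write $D_m=D(2^m)$. Then $4^{b_1m}D_m\to0$, whilst $4^{b_2m}D_m$ is unbounded. Let $m_1$ be a large index at which the second sequence exceeds $1$ and all its earlier values. Let $m$ maximize the first sequence over $[m_1,\infty)$, and set $J=2^m$.

The second inequality follows from the choice of $m$. The first follows from the choice of $m_1$ if $m=m_1$, and from the choice of $m$ otherwise. Finally, $4^{b_2m}D_m\ge4^{b_2m_1}D_{m_1}\ge1$, and $4^{b_1m}D_m\le1$ for large $m$. ∎

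For the rest of this section $J\to\infty$ through these values, and
$$\ell=\log J,\qquad N=J\ell/D(J).$$
Thus $J^{1+2b_1}\ell\le N\le J^{1+2b_2}\ell$, and $\log N\asymp\ell$.

### 5.2 The Marginal Likelihood

**Lemma 5.3.** *Fix $C_0$ and let $N/C_0\le n\le C_0N$. Put $\varepsilon_i=W_n(\psi_i)$ and $z_i=\sqrt n\,a_i+\varepsilon_i$. There is a random variable $C_n$ such that, with high probability, for all $J/2\le j\le2J$,*
$$\Big|\log Z_n(j)-C_n-\tfrac12\sum_{i\le j}\big(z_i^2-\log(ns_i^2)\big)\Big|\le C.$$

*Proof.* Define $r$ by $nr^2=J\ell^2$, so that $r^2\asymp\ell D(J)\le\ell J^{-2b_1}$. Set
$$\mathcal B=\{u\in V_{2J}:\|u-u^\dagger\|_\dagger\le r\},\qquad Q(u)=\sqrt n\,W_n(u-u^\dagger)-\tfrac n2\|u-u^\dagger\|_\dagger^2 .$$

*Step 1: comparison of norms.* The difference $\Pi_{2^{k+1}J}u^\dagger-\Pi_{2^kJ}u^\dagger$ has Fisher norm at most $2^{-b_1k}D(J)^{1/2}$. Apply (2.1) to these differences and sum, using $b_1>\nu$. This gives
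$$\|u-u^\dagger\|_H\le CJ^\nu\big(\|u-u^\dagger\|_\dagger+D(J)^{1/2}\big)\qquad(u\in V_{2J}).\tag{5.1}$$
In particular $\|u\|_H\le C$ on $\mathcal B$. In density estimation, (2.2) gives in the same way $\|u-u^\dagger\|_\infty\le CJ^{1/2}r$ on $\mathcal B$.

*Step 2: the quadratic form.* By Markov's inequality, with high probability
$$\sum_{i\le2J}\varepsilon_i^2\le J\ell^{1/2},\qquad|W_n(u^\dagger-\Pi_{2J}u^\dagger)|\le\ell D(J)^{1/2}.$$
On this event, $|W_n(u-u^\dagger)|\le J^{1/2}\ell^{1/4}\|u-u^\dagger\|_\dagger+\ell D(J)^{1/2}$ for all $u\in V_{2J}$. Since $nD(J/2)\le CJ\ell$, we obtain
$$Q\le-J\ell^2/3\ \text{ on }\partial\mathcal B,\qquad Q(\Pi_ju^\dagger)\ge-CJ\ell\quad(J/2\le j\le2J).\tag{5.2}$$

*Step 3: Laplace's method.* Steps 4 and 5 will show that, with high probability,
$$\sup_{\mathcal B}|\Lambda_n-Q|\le1,\qquad\max_{J/2\le j\le2J}\int_{V_j\setminus\mathcal B}e^{\Lambda_n}\,d\mu_{0,j}\le e^{-cJ\ell^2}.\tag{5.3}$$
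Write $u=\sum_{i\le j}v_i\psi_i$. In the coordinates $v$, the prior density is $\prod_{i\le j}(2\pi s_i^2)^{-1/2}\exp(-\|u\|_H^2/2)$, and
$$Q(u)=Q(0)+\sum_{i\le j}\big(\sqrt n\,v_iz_i-\tfrac n2v_i^2\big).$$
Under the Gaussian law on $V_j$ proportional to $e^Q$, the mean of $\|u-u^\dagger\|_\dagger^2$ is $D(j)+(j+\sum_{i\le j}\varepsilon_i^2)/n=o(r^2)$. So this law gives $\mathcal B$ mass at least $1/2$. By Step 1 and (5.3), the contribution of $\mathcal B$ to $Z_n(j)$ is therefore within a constant factor of
$$\exp\Big\{Q(0)+\tfrac12\sum_{i\le j}z_i^2\Big\}\prod_{i\le j}(ns_i^2)^{-1/2}.$$
The expression in braces equals $\max_{V_j}Q$. By (5.2) and (3.2), the whole display is at least $e^{-CJ\ell}$. The contribution from outside $\mathcal B$ is thus negligible, and the lemma follows with $C_n=Q(0)$.

*Step 4: proof of (5.3) for density estimation.* With $h=u-u^\dagger$,
$$\Lambda_n(u)=\sqrt n\,W_n(h)-n\log\mathbb E\,e^{h(y_1)-\mathbb Eh(y_1)}.$$
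On $\mathcal B$, Taylor expansion gives $|\Lambda_n-Q|\le Cn\|h\|_\infty r^2\le CJ^{3/2}\ell^2r$. This tends to zero because $b_1>3/2$.

The function $\Lambda_n$ is concave. By (5.2) it is at most $-J\ell^2/4$ on $\partial\mathcal B$, and larger at the interior point $\Pi_{2J}u^\dagger$. It is therefore at most $-J\ell^2/4$ on $V_{2J}\setminus\mathcal B$.

*Step 5: proof of (5.3) for inverse problems.* Let $\mathcal K=\{u\in V_{2J}:\|u\|_H\le J\}$, which contains $\mathcal B$. Let $f$ be either $\mathcal G-\mathcal G(u^\dagger)$ or $\mathcal R$. Then $f$ is $CJ^\kappa$-Lipschitz on $\mathcal K$, and with high probability
$$|\langle\eta,f(u)\rangle|\le C(J\ell)^{1/2}\big(\|f(u)\|_Y+1/n\big)\quad\text{for all }u\in\mathcal K.\tag{5.4}$$
To see this, take a union bound over an $n^{-C}$-net of $\mathcal K$, whose log cardinality is $O(J\ell)$. The increments below the scale of the net are controlled by Dudley's entropy bound.

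On $\mathcal B$ we have $\|\mathcal R\|_Y\le CJ^{2\nu}r^2$ by (5.1). Since
$$\Lambda_n-Q=\sqrt n\langle\eta,\mathcal R\rangle-n\langle\mathcal A(u-u^\dagger),\mathcal R\rangle-\tfrac n2\|\mathcal R\|_Y^2,$$
we get $|\Lambda_n-Q|\le CJ^{1+2\nu}\ell^2r+o(1)=o(1)$ there.

Next we claim that $\|\mathcal G(u)-\mathcal G(u^\dagger)\|_Y>r/2$ on $\mathcal K\setminus\mathcal B$. If this fails at $u$, Assumption 2.1(3) gives $\|u-u^\dagger\|\le CJ^\kappa r^\theta$. Compare $u$ with $\Pi_{2J}u^\dagger$, using $\|\cdot\|_H\le CJ^\alpha\|\cdot\|$ on $V_{2J}$ and (5.1). This yields
$$\|u-u^\dagger\|_H\le CJ^{\alpha+\kappa+\nu}r^\theta=o(J^{-\nu}).$$
Assumption 2.1(2) and (5.1) now give $\|\mathcal R(u)\|_Y=o(\|u-u^\dagger\|_\dagger)$. Hence $\|\mathcal G(u)-\mathcal G(u^\dagger)\|_Y\geq(1-o(1))r$, a contradiction. The claim and (5.4) show that $\Lambda_n\le-nr^2/16$ on $\mathcal K\setminus\mathcal B$.

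Finally, $\|u\|_H^2$ has the $\chi^2_j$ law under $\mu_{0,j}$, so $\mu_{0,j}(\mathcal K^c)\le e^{-J^2/4}$. Since $\mathbb Ee^{\Lambda_n(u)}=1$, Fubini's theorem and Markov's inequality bound all the integrals over $\mathcal K^c$ by $e^{-J^2/8}$ with high probability. ∎

### 5.3 Proof of Theorem 5.1

Choose $K$ so that $2\,\mathbb P(\mathcal N(0,1)<3)^K<\zeta/2$. Let
$$w=\lceil c_KJ^{2/3}\ell^{-1/3}\rceil,$$
where the small constant $c_K$ is fixed below. A *block* is an interval $I=(i,i+w]\subset(J/2,2J]$. Write
$$\Delta_I=F(i+w)-F(i),\qquad e_I=\sum_{l\in I}a_l^2.$$

*Step 1: decomposition of the increments.* For $n\asymp N$, Lemma 5.3 gives, with high probability,
$$\Delta_I=M_I(n)+(ne_I)^{1/2}G_I+\tfrac12\sum_{l\in I}(\varepsilon_l^2-1)+O(1).\tag{5.5}$$
Here $G_I=e_I^{-1/2}\sum_{l\in I}a_l\varepsilon_l$, the term being absent if $e_I=0$, and
$$M_I(n)=\tfrac12ne_I-\sum_{l\in I}c_l(n),\qquad c_l(n)=\tfrac12\log(ns_l^2)-\tfrac12+\log\frac{p(l-1)}{p(l)}.$$
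We regard $M_I$ as a function of a real variable $n$. By (3.1), (3.2) and $b_1>\nu$,
$$\ell/4\le c_l(n)\le C\ell\tag{5.6}$$
for large $J$, with $C$ independent of the constants in $n\asymp N$.

We need two facts about the noise. Both are immediate for the Gaussian model.

First, the variables $G_I$ for a fixed number of disjoint blocks are asymptotically independent and standard normal. In density estimation they are uncorrelated, have unit variance, and are sums of i.i.d. terms bounded by $C(J/n)^{1/2}\to0$, by (2.2). The multivariate central limit theorem applies.

Second, $\sum_{l\in I}(\varepsilon_l^2-1)=O_{\mathbb P}(w^{1/2})$. In density estimation, let $k(x,x')=\sum_{l\in I}\bar\psi_l(x)\bar\psi_l(x')$, where the bar denotes centring. By (2.2), $k(x,x)\le CJ$. Separating the diagonal from the off-diagonal terms gives
$$\operatorname{Var}\sum_{l\in I}\varepsilon_l^2\le2w+n^{-1}\mathbb E\,k(y_1,y_1)^2\le2w+CJw/n\le Cw.$$

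*Step 2: light and heavy blocks.* Place $\lfloor J/(2w)\rfloor$ disjoint blocks in $(J/2,J]$. Their values $e_I$ sum to at most $D(J/2)\le CD(J)$. So at least $J/(8w)$ of them satisfy $e_I\le CwD(J)/J$. Call these blocks *light*.

Since $D(J)-D(2J)\ge(1-4^{-b_1})D(J)$, some block $I_*\subset(J,2J]$ satisfies $e_{I_*}\ge cwD(J)/J$. In terms of $N$,
$$ne_I\le Cw\ell\,n/N\quad(I\text{ light}),\qquad ne_{I_*}\ge cw\ell\,n/N.$$
By (5.6) we can fix $C_1$, independently of $K$ and $c_K$, such that:

- $M_I(N/C_1)<0$ for every light block;
- $M_{I_*}(n)\ge ne_{I_*}/4\ge w\ell$ for $C_1N/2\le n\le C_1N$.

*Step 3: a descent followed by an ascent.* We find an integer $n\asymp N$ such that, with probability at least $1-\zeta/2-o(1)$, there are blocks $I<I'$ with
$$\Delta_I\le-h,\qquad\Delta_{I'}\ge h,\qquad h=c\,(w\ell)^{1/2}\asymp(J\ell)^{1/3}.\tag{5.7}$$

Suppose first that some light block $I$ has $M_I(C_1N)<0$. Take $n=\lceil C_1N/2\rceil$. Halving the sample size halves $ne_I$ but changes each $c_l$ by only $O(1)$. So $M_I(n)\le-cw\ell$ by (5.6). In (5.5) the noise terms for both $I$ and $I_*$ are of smaller order than the means. Thus (5.7) holds with high probability, with $I'=I_*$.

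Otherwise, every light block has a zero $n_I\in[N/C_1,C_1N]$ of $M_I$. At this zero $n_Ie_I\asymp w\ell$, by (5.6). There are at least $J/(8w)$ numbers $\log n_I$, all in an interval of bounded length. So some $2K$ of them lie in an interval of length $CKw/J$.

Let $n$ be the integer nearest to one of the corresponding $n_I$. Since $|n\,M_I'(n)|=|ne_I-w|/2\le Cw\ell$, these $2K$ blocks satisfy
$$|M_I(n)|\le CKw^2\ell/J,\qquad ne_I\asymp w\ell.$$
Now fix $c_K$ so small that $|M_I(n)|\le(ne_I)^{1/2}$ for all of them. By (5.5) and Step 1, with high probability,
$$\big|\Delta_I/(ne_I)^{1/2}-G_I\big|\le2$$
for each of these blocks.

Order them from left to right. With probability at least $1-\zeta/2-o(1)$, one of the first $K$ has $G_I\le-3$ and one of the last $K$ has $G_I\ge3$. This proves (5.7).

*Step 4: the barrier.* Write $I=(i,i']$ and $I'=(k',k]$. Let $j$ be whichever of $i'$ and $k'$ has the smaller value of $F$. Then
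$$i+w\le j<k,\qquad F(j)\le\min\{F(i),F(k)\}-h.$$
Since $z_l^2\ge0$, Lemma 5.3 and (5.6) give $F(l)\le F(j)+CR\ell$ for all $l\in U=(j-R,j]$, provided $R\le w$. Thus $B_R\ge h/2$ whenever $R\le ch/\ell$.

The stated relations between $n$ and $J$ follow from $n\asymp N$. For the final assertion, choose $b_2>b$ with $\gamma<1/(6b_2+3)$, apply Lemma 4.1, and let $\zeta\to0$. ∎

## 6. Theoretical Analysis: Exact Rates

We now specialize to the sequence model
$$y_i=u_i^\dagger+n^{-1/2}\varepsilon_i,\qquad\lambda_i=i^{-\alpha},\qquad p(j)\propto e^{-\tau j}\quad(1\le j\le n),$$
with $\tau>0$. Diagonal inverse problems with power-law singular values reduce to this model by rescaling.

Put $z_j=\sqrt n\,y_j$, $g_j=nj^{-2\alpha}$ and $\omega_j=g_j/(1+g_j)$. The increments of $F$ are independent, and are given exactly by
$$X_j:=F(j)-F(j-1)=\tfrac12\omega_jz_j^2-\tfrac12\log(1+g_j)-\tau.\tag{6.1}$$
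In Sections 6.1 and 6.2 we take $|u_j^\dagger|=j^{-q}$ with $q>\alpha$.

### 6.1 The Limit Law of the Mixing Time

The mean of $X_j$ is
$$m(j)=\tfrac12\omega_j(nj^{-2q}+1)-\tfrac12\log(1+g_j)-\tau,$$
which makes sense for real $j$. On the range $nj^{-2q}\asymp\log n$ we have
$$m(j)=\tfrac12\big(nj^{-2q}-(1-\alpha/q+o(1))\log n\big),\qquad j\,m'(j)=-(q+o(1))\,nj^{-2q}.$$
So $m$ has a unique zero $J$ on this range, and $L:=nJ^{-2q}\sim(1-\alpha/q)\log n$. Define
$$w=(2J/q)^{2/3}L^{-1/3},\qquad\sigma=(Lw)^{1/2}=\frac{qLw^2}{2J}=(2JL/q)^{1/3}.$$
Let $\Psi(t)=\mathsf W(t)-t^2$, where $\mathsf W$ is a two-sided Brownian motion. For $r\ge0$ put
$$\mathfrak B_r=\sup_{s\le t,\ t+r\le t'}\Big(\min\{\Psi(s),\Psi(t')\}-\max_{[t,t+r]}\Psi\Big)^+.$$

**Theorem 6.1.** *Let $1\le R=R_n\le n$.*

1. *If $R/w\to r\in[0,\infty)$, then $B_R/\sigma\to\mathfrak B_r$ in distribution, and the collapsed sampler satisfies*
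$$\sigma^{-1}\log T_{\rm mix}\to\mathfrak B_r\quad\text{in distribution}.$$
*Almost surely $\mathfrak B_r<\infty$ and $\mathfrak B_0>0$.*
2. *If $R/w\to\infty$, the collapsed sampler has $T_{\rm mix}\le n^6$ with high probability.*

By Lemma 4.1, no sampler of range $R$ improves on the limit in part 1. Here $b=q-\frac12$ and $\sigma=n^{1/(6b+3)+o(1)}$, so the exponent in Theorem 5.1 is optimal. For a sense of scale, $J=1000$, $L=10$ and $q=1$ give $\sigma\approx27$.

Extend $F$ by linear interpolation. For $|j-J|=O(w)$, the increment $X_j$ has variance $(1+o(1))L$ and bounded standardized moments. Also $m(j)=-(q+o(1))L(j-J)/J$ there. The invariance principle therefore gives
$$\big(F(J+wt)-F(J)\big)/\sigma\ \Longrightarrow\ \Psi(t)\tag{6.2}$$
uniformly on compact sets. It remains to exclude barriers far from $J$.

**Lemma 6.2.** *Given $\delta,\zeta>0$, there is $T$ such that for large $n$, with probability at least $1-\zeta$,*
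$$F(k)-F(i)\ge-\delta\sigma+(k-i)\sigma/w\qquad(1\le i<k\le J-Tw),$$
$$F(k)-F(i)\le\delta\sigma-(k-i)\sigma/w\qquad(J+Tw\le i<k\le n).$$

*Proof.* We first show that $m(j)$ has the sign of $J-j$, and that
$$|m(j)|\ge c\,(nj^{-2q}+1)\min\{1,|j-J|/J\}.\tag{6.3}$$
There are four ranges.

- On $[J/2,2J]$, use the formula for $m'$.
- For $x=J/j>2$, we have $2m(j)\ge(1-o(1))Lx^{2q}-(1+o(1))L-2\alpha\log x\ge cLx^{2q}$.
- For $2<j/J\le L$, we have $\log g_j\sim L$, so $m(j)\le-cL$.
- For $j/J>L$, we have $nj^{-2q}=o(1)$ and $\omega_j\le\log(1+g_j)$, so $m(j)\le-\tau/2$.

A Gaussian integration gives
$$\log\mathbb E\,e^{t(X_j-m(j))}\le t^2(nj^{-2q}+1)\qquad(|t|\le1/2).$$
Note that $\sigma/w\to0$. Hence, by (6.3), there is a fixed $t>0$ such that $\mathbb Ee^{-t(X_j-\sigma/w)}\le1$ for $j\le J/2$, and $\mathbb Ee^{t(X_j+\sigma/w)}\le1$ for $j\ge3J/2$. By a union bound, the asserted inequalities hold within these two outer regions, with $\delta/2$ in place of $\delta$, except with probability $n^2e^{-t\delta\sigma/2}\to0$.

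Cut the remaining range into blocks of length $\lceil w\rceil$, the $k$th on each side lying at distance about $kw$ from $J$. On such a block, $|m(j)|\ge ck\sigma/w$. By Rosenthal's inequality, a centred sum of $l$ increments has eighth moment at most $C(lL)^4$. Rescale the centred path on the block by $w$ in time and $\sigma$ in space. By Kolmogorov's criterion, its Hölder-$\frac14$ constant $\Gamma_k$ satisfies $\mathbb E\Gamma_k^8\le C$.

Thus, for any $\delta'>0$, we have $\Gamma_k\le\delta'k^{1/4}$ for all $k\ge T$, except with probability $C\delta'^{-8}/T$. On that event, over a subinterval of length $tw$ of the $k$th block, $F$ rises in the direction of $J$ by at least
$$\sigma\big(ckt-\delta'(kt)^{1/4}\big).$$
For large $T$ this is at least $\sigma(t-C\delta'^{4/3})$, and it is at least $\sigma t$ for a complete block. Any interval consists of complete blocks, at most two incomplete ones, and a part in an outer region. Choose $\delta'$ small and then $T$ large. ∎

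*Proof of Theorem 6.1.* Work on the event of Lemma 6.2, and consider $i<U<k$ in the definition of $B_R$.

If $U$ is not contained in $(J-Tw,J+Tw)$, the lemma bounds the value of this triple by $\delta\sigma$. Otherwise, moving $i$ and $k$ into the window $[J-Tw-1,J+Tw+1]$ lowers the value by at most $\delta\sigma$. So $B_R$ is within $\delta\sigma$ of the barrier of $F$ restricted to this window.

On a fixed window, the barrier is jointly continuous in the path, for the uniform norm, and in the length of $U$. Apply (6.2), and then let $T\to\infty$ and $\delta,\zeta\to0$. This gives $B_R/\sigma\to\mathfrak B_r$, and also shows that the limit is finite. We have $\mathfrak B_0>0$ because $\Psi$ is almost surely monotone on no interval.

By (6.1), $\log(1/\min\pi)=O_{\mathbb P}(n\log n)$. So Lemma 4.1 gives $\log T_{\rm mix}=B_R+O_{\mathbb P}(\log n)$ for the collapsed sampler, which proves part 1.

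For part 2, take $\delta=1$ and $R\ge(2T+4)w$. Then any $U$ contains either a point $l\ge J+Tw$ with $l+w\le\max U$, or a point $l\le J-Tw$ with $l-w\ge\min U$. In the first case $F(k)\le F(l)$ for all $k>U$. In the second, $F(i)\le F(l)$ for all $i<U$. Hence $B_R=0$, and Lemma 4.1 applies. ∎

### 6.2 Stencils, Tempering and Cold Starts

Theorem 6.1 shows that long jumps cure the collapsed sampler. We now show that they do not cure the algorithm of [4], in which $d$ is updated with $\xi$ held fixed. We also treat tempering, for which torpid mixing is known in other settings [2, 21], and starts from a small model.

**Theorem 6.3.** *For every $\zeta>0$ there is $c>0$ such that the following holds for large $n$, with probability at least $1-\zeta$. There is an index $j$ with $\pi(d\le j)\le e^{-c\sigma}$ such that each chain below stays in $\{d\le j\}$ for $e^{c\sigma}$ steps, except with probability $e^{-c\sigma}$.*

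1. *Any $\mu$-invariant chain in which each transition either leaves $\xi$ unchanged or changes $d$ by at most $cw$, started from $\mu(\cdot\mid d\le j)$.*
2. *Parallel tempering with at most $e^{c\sigma}$ replicas, with targets $\mu^{(t)}\propto e^{-t\Phi_n}\mu_0$ for arbitrary $t\in[0,1]$. The kernel preserves the product of the targets and, up to a permutation of the replicas, changes each truncation level by at most $cw$. All replicas start from their targets conditioned on $d\le j$, and all remain in this set.*
3. *Any Markov chain on $d$ alone, with invariant law $\pi$ and range at most $cw$, started from any $d\le J/2$.*

Part 1 covers pCN-within-Gibbs with every stencil, including an exact draw of $d$ given $\xi$.

*Proof.* Choose $T$ so large that, with probability close to one, $\Psi(-T)\le-3$ and Lemma 6.2 holds with $\delta=1$. By (6.2), with probability close to one we then have $F(l)\le F(J)-\sigma$ for all $l\le J-Tw$, and $\max F\le F(J)+C\sigma$.

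Almost surely $\Psi$ is not nondecreasing on $[-T-1,-T]$. So, by (6.2) and continuity, there is $c_1>0$ for which the following holds with probability at least $1-\zeta$. There are intervals $S<U$ in $[J-(T+1)w,\,J-Tw]$, each of length $\lceil c_1w\rceil$ and at least $c_1w$ apart, such that
$$\min_SF\ge\max_UF+c_1\sigma,\qquad\min_S\pi\ge e^{-C\sigma},\qquad\pi(d<U)\le ne^{-\sigma/2}.\tag{6.4}$$
Set $j=\min U-1$, and take $c$ small compared with $c_1$. Powers of $n$ are $e^{o(\sigma)}$, and $\sigma=o(w)$.

For part 1 we use (4.1). The stationary flow into $U$ is at most $\pi(U)\le ne^{-c_1\sigma}\pi(d\le j)$.

A transition which jumps over $U$ leaves $\xi_U=(\xi_l)_{l\in U}$ unchanged. Under $\mu$, given $d<U$, this vector has its prior law. Given $d>U$, it has independent Gaussian coordinates with variances $\lambda_l^2/(1+g_l)$. The stationary flow over $U$, regarded as a measure in $\xi_U$, is dominated by both laws. Its total mass is therefore at most their Hellinger affinity, which is at most
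$$\prod_{l\in U}\sqrt2\,(1+g_l)^{-1/4}\le e^{-c_1w}.$$
By (6.4), this is at most $e^{-\sigma}\pi(d\le j)$ for large $n$.

For part 2, let $F^{(t)}$ be the analogue of $F$ for $\mu^{(t)}$. The likelihood is a product of factors $\mathsf L_l(\xi_l)$, and Jensen's inequality gives $\mathbb E_{\mu_0}\mathsf L_l^t\le(\mathbb E_{\mu_0}\mathsf L_l)^t$. Hence, for $i\in S$, $k\in U$ and every $t\in[0,1]$,
$$F^{(t)}(k)-F^{(t)}(i)\le t\big(F(k)-F(i)\big)-(1-t)\tau(k-i)\le-c_1\sigma .$$
Let $E$ be the event that all replicas have $d\le j$. After an exit from $E$, all levels are at most $\max U$ and at least one lies in $U$. With $K$ replicas, the ratio in (4.1) is thus at most $(1+ne^{-c_1\sigma})^K-1\le2Kne^{-c_1\sigma}$.

For part 3, the chain can jump over neither $S$ nor $U$. It therefore visits some $i\in S$ before it leaves $\{d\le j\}$. Started from $i$, its law is at most $\pi/\pi(i)$ at all times. So it hits $U$ within $T'$ steps with probability at most $T'\pi(U)/\pi(i)\le T'ne^{-c_1\sigma}$. ∎

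### 6.3 The Statistical Cost

The traps found so far lie close to $J$, so one might hope that they are harmless for estimation. This hope fails when the truth is itself drawn from a Gaussian process.

**Theorem 6.4.** *Let $u_j^\dagger\sim\mathcal N(0,j^{-2q})$ be independent, with $q>\alpha$. Put $\rho_n=n^{-(2q-1)/(2q)}$. Probabilities refer jointly to the truth, the noise and the algorithm.*

1. *For every $\epsilon>0$, a posterior draw satisfies $\|u-u^\dagger\|^2\le n^\epsilon\rho_n$ with high probability.*
2. *For every $A>0$ there is $\delta>0$ with the following property. Start any range-one Markov chain on $d$, with invariant law $\pi$, from $d=1$ and run it for $n^A$ steps. With high probability, every function $u$ in the span of the models visited satisfies $\|u-u^\dagger\|^2\ge n^\delta\rho_n$.*

*Part 2 also holds for every sampler of range one, started from its invariant law conditioned on $d\le j$, for a suitable data-dependent $j$.*

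In particular, the lower bound applies to every ergodic average.

*Proof.* Now the $z_j\sim\mathcal N(0,1+nj^{-2q})$ are independent.

For part 2, choose an integer $k$ with $k(1-\alpha/q)/2>A$, and then choose $x$ with
$$\frac{k}{2+2kq}<x<\frac1{2q}.$$
For $j\in[n^x/2,n^x]$ we have $\mathbb P(|z_j|\le1)\ge cn^{-(1-2qx)/2}$. This range contains order $n^x$ disjoint runs of $k$ consecutive indices, and $x>k(1-2qx)/2$. So with high probability there is a run $(i,i+k]$ in the range on which every $|z_j|\le1$. By (6.1),
$$\pi(i+k)/\pi(i)\le Cn^{-k(1-2\alpha x)/2}=o(n^{-A}).$$
A range-one chain on $d$ must visit $i$ before $i+k$. As in Theorem 6.3(3), it reaches $i+k$ within $n^A$ steps with probability $o(1)$. For a general sampler, apply (4.1) with $E=\{d<i+k\}$.

Thus all models visited lie in $V_{\lfloor n^x\rfloor}$. By Chebyshev's inequality, $\sum_{j>n^x}(u_j^\dagger)^2\ge cn^{-x(2q-1)}$ with high probability. Any $\delta<(2q-1)(\frac1{2q}-x)$ will do.

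For part 1, let $j_\pm=\lceil n^{1/(2q)\pm\epsilon'}\rceil$ with $\epsilon'>0$ small. Every increment $X_l$ is at least $-C\log n$. With high probability, those in $(j_-,2j_-]$ sum to at least $cj_-n^{2q\epsilon'}$. Hence $\pi(d\le j_-)\to0$ in probability.

For $l>j_+$ we have $X_l\le\frac12\omega_l(z_l^2-1)-\tau$ and $\operatorname{Var}z_l=1+o(1)$. So $\mathbb Ee^{tX_l}\le e^{-t\tau/2}$ for a small fixed $t\in(0,1)$. Therefore
$$\pi(d>2j_+)^t\le\sum_{l>2j_+}e^{t(F(l)-F(j_+))}\to0\quad\text{in probability}.$$

Finally, given $d\ge l$, the error $\xi_l-u_l^\dagger$ has the law of
$$-(1-\omega_l)u_l^\dagger+\omega_ln^{-1/2}\varepsilon_l+\mathcal N(0,\omega_l/n).$$
This has second moment at most $3/n$, because $(1-\omega_l)^2l^{-2q}\le l^{-2q}/g_l\le1/n$. The squared error is thus $O_{\mathbb P}(j_-^{1-2q}+j_+/n)$, and it suffices to take $\epsilon'$ small. ∎

## 7. Conclusions

The results can be summarized as follows.

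- Under a random truncation prior, samplers which make local moves in the dimension obey no polynomial mixing bound, at any truth of finite and sufficiently high regularity. This holds in density estimation and in stable linear and nonlinear inverse problems.
- The obstruction is a property of the posterior on $d$. Improving the coefficient updates cannot remove it.
- For power-law truths in the sequence model, the logarithm of the best possible mixing time is asymptotic in law to $(2JL/q)^{1/3}$ times the largest barrier of a Brownian motion with parabolic drift.
- In that model, parallel tempering with local moves fails, and so does every stencil used with the coefficients held fixed. Jumps much longer than $J^{2/3}L^{-1/3}$, with the coefficients integrated out, give polynomial mixing.
- For Gaussian truths, stopping a nearest-neighbour chain, started from the smallest model, after polynomially many steps costs a power of $n$ in estimation error.

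For an arbitrary truth, our lower bound holds along a sequence of sample sizes. The statements for all large $n$, for tempering and for cold starts are proved only in the sequence model. Extending these to nonlinear problems, and finding an efficient implementation of the long jumps there, are natural next steps. The sieve prior of [4], which switches coefficients on and off individually, is not subject to this obstruction in the sequence model, where its posterior is a product measure. Its behaviour in nonlinear problems deserves study.

## References

[1] Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philos. Trans. Roy. Soc. A* **381** 20220150.

[2] Bhatnagar, N. and Randall, D. (2004). Torpid mixing of simulated tempering on the Potts model. In *Proc. 15th ACM–SIAM Symposium on Discrete Algorithms*.

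[3] Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16** 31–41.

[4] Cotter, S. L., Roberts, G. O., Stuart, A. M. and White, D. (2013). MCMC methods for functions: Modifying old algorithms to make them faster. *Statist. Sci.* **28** 424–446.

[5] Edrei, A. (1965). Sums of deficiencies of meromorphic functions. *J. Analyse Math.* **14** 79–107.

[6] Gagnon, P. and Doucet, A. (2021). Nonreversible jump algorithms for Bayesian nested model selection. *J. Comput. Graph. Statist.* **30** 312–323.

[7] Giordano, M. and Nickl, R. (2020). Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. *Inverse Problems* **36** 085001.

[8] Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82** 711–732.

[9] Hairer, M., Stuart, A. M. and Vollmer, S. J. (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* **24** 2455–2490.

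[10] Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* **115** 553–569.

[11] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[12] Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

[13] Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence, RI.

[14] Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

[15] Nickl, R. (2023). *Bayesian Non-linear Statistical Inverse Problems*. EMS Press, Berlin.

[16] Qin, Q. (2023). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

[17] Rivoirard, V. and Rousseau, J. (2012). Posterior concentration rates for infinite dimensional exponential families. *Bayesian Anal.* **7** 311–334.

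[18] Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

[19] Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Stat.* **42** 1194–1213.

[20] Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* **27** 256–268.

[21] Woodard, D. B., Schmidler, S. C. and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* **14** 780–804.

[22] Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

[23] Zhao, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* **28** 532–552.
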